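# Universal generalization errors of the simple perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng computed the generalization error of a perceptron on one convenient input distribution, on the premise that the error does not depend on the distribution. We ask which learning rules make this premise true. For $t$ examples in $m$ dimensions we construct a rule whose error is exactly
$$\epsilon_*(t,m)=\sum_{j=0}^{m-1}\binom{t-1}{j}\Big/\sum_{j=0}^{m}\binom{t}{j}$$
for every input density and every target. No input-independent error is smaller, and no other value is possible for a rule that respects the labels forced by the data. Rules that output a plane consistent with the examples behave differently. As the input varies, the coefficient of $1/t$ in their error must range at least from $\lfloor m/2\rfloor+1$ to $m$, and this range is sharp. They can therefore be uniformly universal only for $m\le2$. In every dimension, $\lfloor m/2\rfloor$ training errors restore uniform universality, and for odd $m$ fewer do not.

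## 1. Introduction

A learning curve is often called universal when it does not depend on the distribution of the inputs. Three lines of work bear on whether the perceptron has such a curve.

• Vapnik–Chervonenkis (VC) theory gives *bounds* valid for all inputs. The one-inclusion rule [10, 15] has error at most $d/(t+1)$ in VC dimension $d$, which is asymptotically optimal for some classes [12]. For the perceptron $d=m+1$. For rules that output a plane, Long and Long [13] proved a worst-case lower bound $(m-o(1))/t$, against the upper bound $(m+1)/(t+1)$ of the maximum margin plane. A badly chosen consistent plane can lose a further logarithmic factor [11].

• Statistical mechanics and asymptotic statistics give *coefficients* under assumptions on the inputs. The replica value $0.62m/t$ for Gibbs learning [16] concerns isotropic inputs in high dimension. Amari's universal theorem [2] concerns the entropic loss in regular models.

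• In random convex programming the probability of violating a new constraint has an exact beta law, provided the solution always rests on the same number of constraints [4, 8]. For the perceptron this needs an objective that stays bounded on the set of consistent weights, whose location is unknown.

Feng [7] studied planes that pass through $m$ examples. He took independence of the input distribution as given, and so calculated with inputs on $m$ parallel lines. We turn his premise into a question: is there any learning rule for the perceptron whose error does not depend on the input, and what must that error be? We know of no earlier treatment.

Theorem 1 answers the question exactly, for all $t$ and $m$. Theorem 2 determines how close a consistent plane can come to being universal, and theorem 3 shows that a few training errors close the gap. Along the way we find that the minimax coefficient of the perceptron is exactly $m$, whether or not the rule must output a plane. This extends the lower bound of [13] to all rules and matches it from above.

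We borrow the one-inclusion graph and its fractional orientations from [10], the completeness of symmetric statistics from [9], and the counting of tight constraints from [4, 8]. Ramsey's theorem is used, as in [1], to make a learner blind to everything but order.

## 2. The set-up

### 2.1. The model

The inputs $\xi_1,\xi_2,\ldots\in\mathbb R^m$ are independent, with a common law $P$ that has a density. Write $\hat\xi=(1,\xi)$. A target is a nonzero $w^*\in\mathbb R^{m+1}$, and the label of $\xi_\tau$ is $y_\tau=\operatorname{sign}(w^*\cdot\hat\xi_\tau)$. We identify an example with the vector $z_\tau=y_\tau\hat\xi_\tau$. Almost surely these vectors satisfy $w^*\cdot z_\tau>0$ and are in *general position*: any $m+1$ of them are linearly independent.

A *rule* is a measurable, possibly randomized, way to predict the label of a new input from $t\ge1$ examples. It knows neither $P$ nor $w^*$. The new label is *forced* if all targets that give the examples their observed labels agree on it. A rule is *sound* if, for every $P$ and $w^*$, it errs on a forced label with probability zero.

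A *plane rule* outputs some $w\ne0$ and predicts $\operatorname{sign}(w\cdot\hat\xi)$. A *training error* is an example with $w\cdot z_\tau<0$, and the rule is *consistent* if it makes none. As in [7], examples may lie on the plane. A consistent $w$ is a limit of weights that classify the examples strictly correctly, so consistent plane rules are sound.

### 2.2. Generalization errors

Let $\epsilon(t)$ be the probability of a wrong prediction at $\xi_{t+1}$. For a plane rule $\epsilon(t)=\langle\operatorname{err}(w)\rangle$, where $\operatorname{err}(w)$ is the probability that a new example has $w\cdot z<0$ and $\langle\cdot\rangle$ denotes expectation. Let $\overline\epsilon(t)$ and $\underline\epsilon(t)$ be the supremum and infimum of $\epsilon(t)$ over all pairs $(P,w^*)$. We call a rule

- *exactly universal* at $t$ if $\overline\epsilon(t)=\underline\epsilon(t)$;
- *uniformly universal* if $t\overline\epsilon(t)$ and $t\underline\epsilon(t)$ have the same finite limit;
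- *pointwise universal* if $t\epsilon(t)$ has the same finite limit for each fixed $(P,w^*)$.

Throughout, $n=t+1$. Constants in $O(\cdot)$ depend only on $m$.

### 2.3. Counting results

Put $\Phi(t,m)=\sum_{j=0}^m\binom tj$, so that $\epsilon_*=\epsilon_*(t,m)=\Phi(t-1,m-1)/\Phi(t,m)$. For a set $U$ of sign vectors, let $E(U)$ be the number of pairs in $U$ that differ in exactly one coordinate. We use three known results.

**(F1)** (Cover [6].) On $N$ vectors in general position in $\mathbb R^{d+1}$, linear functionals produce exactly $2\Phi(N-1,d)$ patterns of strict signs. These are called *dichotomies*.

**(F2)** (Rubinstein, Bartlett and Rubinstein [15].) If $U\subset\{\pm1\}^t$ has VC dimension at most $m$, then $E(U)\le t\,\epsilon_*(t,m)\,|U|$.

**(F3)** (Clarkson and Shor [5].) Let $N$ vectors in general position lie in an open half-space of $\mathbb R^{d+1}$. At most $C_{d,j}N^{\lfloor d/2\rfloor}$ of their $j$-element subsets $J$ admit a $w\neq0$ that is $\le0$ on $J$ and $\ge0$ on the other vectors.

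Result (F3) is the bound on $j$-sets, applied in an affine section of the half-space. Allowing weak inequalities changes nothing. The vectors on which $w$ vanishes are linearly independent, so a small perturbation of $w$ gives them any prescribed strict signs.

## 3. The simple perceptron

We begin with exact universality. Given $n$ inputs in general position, let $G$ be the graph whose vertices are the dichotomies of $\hat\xi_1,\ldots,\hat\xi_n$. Two dichotomies are joined by an edge of *direction* $i$ if they differ only in coordinate $i$.

*Lemma 1.* The graph $G$ has $V=2\Phi(t,m)$ vertices and $\epsilon_*V$ edges of each direction. Each edge can divide a unit weight between its two ends so that every vertex receives exactly $n\epsilon_*$.

*Proof.* The number of vertices is given by (F1). A dichotomy of the vectors other than $\hat\xi_i$ extends in both ways exactly when it is produced by some $w\perp\hat\xi_i$. Applying (F1) in $\hat\xi_i^\perp$ gives $2\Phi(t-1,m-1)=\epsilon_*V$ edges of direction $i$.

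Let $U$ be any set of vertices. For $\sigma=\pm1$, regard $U_{i,\sigma}=\{y\in U:y_i=\sigma\}$ as a set of patterns on the other $t$ coordinates. Its VC dimension is at most $m$. Indeed, for any $m+1$ other indices we can write $\hat\xi_i=\sum_jc_j\hat\xi_j$ with all $c_j\ne0$, and the pattern $y_j=-\sigma\operatorname{sign}c_j$ would force $y_i=-\sigma$. By (F2),
$$E(U_{i,+})+E(U_{i,-})\le t\epsilon_*|U|.$$
Sum over the $n$ values of $i$. Each edge inside $U$ is counted $n-1=t$ times, so
$$E(U)\le n\epsilon_*|U|.\tag{1}$$
Thus any set of edges has at most $n\epsilon_*$ times as many members as it has ends. By the max-flow min-cut theorem, the weights can be divided so that each vertex receives at most $n\epsilon_*$. The total weight is $n\epsilon_*V$, so each receives exactly that amount. □

*Theorem 1.* Let $t,m\ge1$.

(a) There is a sound rule with $\epsilon(t)=\epsilon_*(t,m)$ for every $P$ and $w^*$.

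(b) Suppose that, for each target, the error $\epsilon(t)$ of a rule does not depend on $P$. Then it does not depend on the target either, and $\epsilon(t)\ge\epsilon_*(t,m)$. If the rule is sound, equality holds.

*Proof.* (a) Fix a division as in lemma 1 for each of the finitely many possible graphs. The rule lists the $t$ training inputs and the new input in lexicographic order and forms $G$. If the new label is forced, it outputs that label. Otherwise the two possible dichotomies $y,y'$ form an edge. The rule then answers according to $y'$ with probability equal to the share of $y$ in this edge, and according to $y$ otherwise.

Condition on the unordered set of $n$ inputs. This fixes $G$ and the true dichotomy $y$, and the new input is equally likely to be any of the $n$. The error probability is therefore $1/n$ times the weight received by $y$, which is $\epsilon_*$.

(b) Two targets that agree on a ball have the same error, as we see by taking $P$ on that ball. Every target agrees on some ball with one of the two constant targets, and the sign of the first input coordinate does so with each of them. Hence all targets have the same error $c$.

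For a target $w$, let $L_w(\xi_1,\ldots,\xi_n)$ be the probability of an error on the last input, averaged over the $n!$ orders of the inputs. It is bounded and symmetric, and $\int(L_w-c)\,\mathrm dP^n=0$ for every $P$. Take $P$ proportional to $\sum_i\lambda_iP_i$, where $\lambda_i>0$ and each $P_i$ is uniform on a cube. The coefficient of $\lambda_1\cdots\lambda_n$ gives
$$\int(L_w-c)\,\mathrm dP_1\cdots\mathrm dP_n=0.$$
The cubes are arbitrary, so $L_w=c$ almost everywhere.

Choose inputs in general position at which this holds for all rational $w$. If the rule is sound, choose them also so that it never errs on a forced label, for any order and any rational $w$. Only a null set has been excluded.

Every dichotomy comes from a rational $w$, so the sum of $L$ over the vertices of $G$ is $cV$. Now fix an order of the inputs. The two ends of an edge in the last direction present the same data and have opposite new labels, so their error probabilities add up to 1. There are $\epsilon_*V$ such edges. At all other vertices the new label is forced. Averaging over orders gives $cV\ge\epsilon_*V$, with equality for a sound rule. □

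*Example 1.* We have $\epsilon_*(t,1)=1/(t+1)$ and $\epsilon_*(t,2)=2t/(t^2+t+2)$. For $m=2$ and $t=3$, the graph $G$ has eight vertices of degree 3 and six of degree 4, and each edge joins the two kinds. Giving $4/7$ of each edge to its end of degree 3 yields the error $3/7$.

*Remark 1.* If $X$ is binomial with parameters $t$ and $1/2$, then $t\epsilon_*=\langle X\mid X\le m\rangle$. Hence $t\epsilon_*\le m$, and $t\epsilon_*\to m$ for fixed $m$. When $t,m\to\infty$ with $t/m\to\alpha$,
$$\epsilon_*\to\min\{1/2,\ 1/\alpha\}.$$
In this limit an exactly universal rule cannot generalize at all below Cover's capacity $\alpha=2$.

The rule of theorem 1 is not a plane rule. The next lemma contains the obstruction for planes.

*Lemma 2.* (a) Every rule satisfies
$$\overline\epsilon(t)\ge\frac{m}{t+1}\Big(1-\frac{m}{t+2}\Big).\tag{2}$$
(b) Every plane rule that makes at most $r$ training errors satisfies
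$$\underline\epsilon(t)\le\frac{\lfloor m/2\rfloor+1+r}{t+1}.\tag{3}$$

*Proof.* Let $\gamma(s)=(s,s^2,\ldots,s^m)$. For $0<s_0<\cdots<s_m$, the determinant of $\hat\gamma(s_0),\ldots,\hat\gamma(s_m)$ is positive. Given $M$, take disjoint balls $B_1,\ldots,B_M$ centred at $\gamma(1),\ldots,\gamma(M)$. For a small enough common radius they have two properties.

(i) The determinant is still positive for points chosen from $m+1$ distinct balls in increasing order. The linear relation among $m+2$ such points then has strictly alternating coefficients. So $w\cdot\hat\xi$ cannot be alternately negative and nonnegative along them.

(ii) For any half-integers $c_1<\cdots<c_m$ in $[1,M]$, the target $\xi\mapsto\operatorname{sign}\det(\hat\gamma(c_1),\ldots,\hat\gamma(c_m),\hat\xi)$ is constant on each ball. Along the sequence of balls it changes sign exactly at the $c_j$.

We use Ramsey's theorem [14] in the following form. Suppose that each set of balls of a fixed size carries a fixed number of values in $[0,1]$. Given $\delta>0$ and $N$, if $M$ is large enough there is a family $H$ of $mN$ balls on whose subsets each value varies by at most $\delta$. In both parts, $P$ is uniform on the union of such a family. The $n$ inputs then fall into distinct balls, except with probability at most $n^2/N$.

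(a) Let $A$ be a set of $n$ balls, $y\in\{\pm1\}^n$ and $1\le i\le n$. Draw a uniform point from each ball of $A$, and label the points by $y$ in the order of the balls. Train the rule on all but the $i$th point, in random order, extending the rule arbitrarily to data on which it is undefined. Let $q(A;y,i)$ be the probability that its answer at the $i$th point differs from $y_i$.

Choose $H$ for these values, and put $q(y,i)=q(A_0;y,i)$ for one fixed $A_0\subset H$. If $y$ and $y'$ differ only at $i$, then
$$q(y,i)+q(y',i)=1.\tag{4}$$

Divide $H$ into $m$ consecutive blocks of $N$ balls. They play the part of Feng's $m$ lines; compare also the lower bound in [10]. Choose a random target by (ii), placing $c_j$ independently in a uniformly chosen one of the $N-1$ gaps of block $j$. Let $n_j$ be the number of inputs in block $j$, and $K_j$ the number of these that precede $c_j$.

In the limit $N\to\infty$, given the $n_j$, the vector $K$ is uniform on the grid $\prod_j\{0,\ldots,n_j\}$ and determines the label pattern $y(K)$. The rank of the new input is uniform and independent of $K$. Up to $\delta+o(1)$, the error averaged over targets is thus $n^{-1}\langle\sum_iq(y(K),i)\rangle$.

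Neighbouring grid points give patterns that differ at a single position $i$, and each pair $(K,i)$ arises from at most one grid edge. By (4), the average of $\sum_iq(y(K),i)$ over the grid is at least the number of grid edges per grid point, namely $\sum_jn_j/(n_j+1)$. Since $n_j$ is binomial with parameters $n$ and $1/m$, we have $\langle1/(n_j+1)\rangle\le m/(n+1)$. Letting $N\to\infty$ and $\delta\to0$ proves (2).

(b) Take a target that is positive on all the balls. A set $A$ of $t$ balls divides the remaining $M-t$ balls into $t+1$ consecutive gaps, some possibly empty. Train the rule on uniform points from the balls of $A$, in random order. Call a gap *touched* if the output $w\cdot\hat\xi$ is negative somewhere in it.

At most $\lfloor m/2\rfloor+1+r$ gaps are touched. To see this, merge the two gaps on either side of each training error, which lowers the number of touched gaps by at most $r$. If $g$ touched gaps remain, they and the examples between them give an alternating sequence of $2g-1$ points in distinct balls. By (i), $2g-1\le m+1$.

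Let $\varphi_i(A)$ be the probability that gap $i$ is touched. Choose $H$ for these values and fix $A_0\subset H$. Given that the $n$ inputs lie in distinct balls, the new one falls in each gap with probability $1/n$. It can be misclassified only if that gap is touched. Hence
$$\epsilon(t)\le\frac{n^2}{N}+\delta+\frac1n\sum_i\varphi_i(A_0)\le\frac{n^2}{N}+\delta+\frac{\lfloor m/2\rfloor+1+r}{n}.\qquad\square$$

To show that these bounds are sharp we use linear programming. For a set $S$ of at least $m+1$ examples, consider
$$\mathrm{LP}(a,b,S):\qquad\text{minimize } b\cdot w\quad\text{subject to } a\cdot w=1,\quad w\cdot z\ge0\ \ (z\in S).$$
We take $b=\pm e$, where $e$ is a standard Gaussian vector independent of the examples. The vector $a$ comes from a finite list of nonzero, nonnegative combinations of examples, and this list does not depend on $e$.

A multiple of $w^*$ is feasible, and the feasible set contains no line. Almost surely, then, each such programme that is bounded has a unique solution $w(S)$, which is a vertex. An example is *tight* if it lies on the plane of the solution. The following fact is standard [4, 8].

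*Lemma 3.* Almost surely, if $\mathrm{LP}(a,b,S)$ is bounded and $S\subset S'$, then exactly $m$ examples of $S'$ are tight at $w(S')$. They all belong to $S$ if and only if $w(S)$ makes no error on $S'$.

*Proof.* A vertex has at least $m$ tight examples, and general position allows no more. If $w(S)$ is feasible for $S'$, then $w(S')=w(S)$, whose $m$ tight examples are in $S$. Conversely, if all examples tight at $w(S')$ are in $S$, then $w(S')$ is a local minimizer for $S$ and so equals $w(S)$. □

*Theorem 2.* Every consistent plane rule satisfies
$$\limsup_{t\to\infty}t\underline\epsilon(t)\le\lfloor m/2\rfloor+1,\qquad\liminf_{t\to\infty}t\overline\epsilon(t)\ge m.\tag{5}$$
There is a consistent plane rule, whose plane passes through $m$ examples, such that for all $P$ and $w^*$
$$\lfloor m/2\rfloor+1-O(t^{-1/2})\le t\epsilon(t)\le m+O(t^{-1/2}).\tag{6}$$
Hence a uniformly universal consistent plane rule exists if and only if $m\le2$. For every $m$, the rule in (6) is pointwise universal with coefficient $m$.

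*Proof.* Lemma 2 gives (5). For (6) let $t$ be large, and put
$$k=\lceil m/2\rceil,\qquad s=\lceil\sqrt t\,\rceil,\qquad S_0=\{z_1,\ldots,z_s\},\qquad a_0=z_1+\cdots+z_k.$$
If $\mathrm{LP}(a_0,b,S_0)$ is bounded for $b=e$ or $b=-e$, fix such a $b$ and put $a=a_0$. Otherwise declare a *failure*, and put $a=z_1+\cdots+z_{m+1}$ and $b=e$; this programme has a bounded feasible set. In either case, output the solution for all $t$ examples.

Let $J$ be the number of $z_{s+1},\ldots,z_n$ that are tight at the solution for all $n$ examples. Given $e$ and $S_0$, these $n-s$ examples are exchangeable. Lemma 3 therefore gives
$$\epsilon(t)=\frac{\langle J\rangle}{n-s}.\tag{7}$$
Since $J\le m$, the upper bound in (6) follows.

We next bound the probability of failure. If both programmes are unbounded, there are $w_+$ and $w_-$, nonnegative on $S_0$, with $a_0\cdot w_\pm=0$ and $\pm e\cdot w_\pm<0$. Some positive combination $w$ of them is orthogonal to $e$. It is nonzero, because $S_0$ spans $\mathbb R^{m+1}$ and both $w_\pm$ are nonnegative on it. Also, $w$ vanishes on $z_1,\ldots,z_k$.

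Project $S_0$ onto $e^\perp\cong\mathbb R^m$. The projections are almost surely in general position. On failure, perturbing $w$ shows that they lie in an open half-space, and the first $k$ of them form a subset counted in (F3) with $d=m-1$. As $\lfloor(m-1)/2\rfloor=k-1$, exchangeability gives
$$\Pr(\text{failure})=O(s^{k-1})\Big/\binom sk=O(1/s).$$

For each fixed sign of $b$, the programme with $a_0$ and all $n$ examples is symmetric in $z_{k+1},\ldots,z_n$. Count no example as tight when it is unbounded. The expected number of tight examples among $z_{k+1},\ldots,z_s$ is then at most $ms/n$ for each sign.

Let $J_0$ be the number of tight examples among $z_1,\ldots,z_k$, with $J_0=0$ on failure. We obtain
$$\langle J\rangle\ge m-\langle J_0\rangle-\frac{2ms}{n}-m\Pr(\text{failure})=m-\langle J_0\rangle-O(t^{-1/2}).\tag{8}$$
The constraint $a_0\cdot w=1$ prevents $z_1,\ldots,z_k$ from all being tight. So $J_0\le k-1$, and $m-k+1=\lfloor m/2\rfloor+1$ gives the lower bound in (6). The two coefficients in (5) and (6) coincide exactly when $m\le2$.

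Finally, fix $(P,w^*)$ and let $C$ be the closed convex cone generated by the support of $z_1$. The boundary of $C$ meets the hyperplanes $\{\pm1\}\times\mathbb R^m$ in null sets, so $z_1,\ldots,z_k$ are almost surely interior to $C$. The examples are almost surely dense in their support. Hence, for all large $n$, these $k$ vectors are interior to the cone generated by $z_1,\ldots,z_n$ and cannot be tight. Thus $\langle J_0\rangle\to0$, and (7) and (8) give $t\epsilon(t)\to m$. □

The dependence on the input comes from the examples that define the objective, which may themselves be tight. We remove it by allowing the plane to misclassify them.

*Theorem 3.* There is a plane rule, whose plane passes through $m$ examples and makes at most $\lfloor m/2\rfloor$ training errors, such that for all $P$ and $w^*$
$$\epsilon(t)=\frac mt+O\Big(\frac{\log t}{t^2}\Big).$$
Moreover, $t\operatorname{err}(w)$ tends to the gamma law of shape $m$: for each $\lambda>0$,
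$$\langle\mathrm e^{-\lambda t\operatorname{err}(w)}\rangle\to(1+\lambda)^{-m}$$
uniformly in $(P,w^*)$. If a uniformly universal plane rule makes at most $r$ training errors, then $r\ge\lceil m/2\rceil-1$.

*Proof.* The last statement follows from lemma 2, which requires $m\le\lfloor m/2\rfloor+1+r$.

Put $\ell=\lfloor m/2\rfloor$ and $s=(\ell+1)(m+1)+1$. By Tverberg's theorem [17], any $s$ points of $\mathbb R^m$ can be split into $\ell+2$ groups whose convex hulls meet. Applied in the section $w^*\cdot z=1$, this splits $z_1,\ldots,z_s$ into $\ell+2$ groups whose cones share a nonzero vector $a$. The rule chooses such an $a$ from these $s$ examples alone.

Let $T$ consist of the other $N=t-s$ examples. Let $\mathcal B(T)$ be the event that every $w\ne0$ which is nonnegative on $T$ has $a\cdot w>0$. On this event $\mathrm{LP}(a,e,T)$ is bounded.

If $a\cdot w\le0$, then $w$ is nonpositive on some member of each group. For fixed $j$, (F3) and exchangeability bound by $O(t^{\ell-j})$ the probability that some $w\ne0$ is nonnegative on $T$ and nonpositive on $j$ of the first $s$ examples. Taking $j=\ell+2$ and $j=\ell+1$ gives
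$$\Pr(\mathcal B(T)^c)=O(t^{-2}),\qquad\Pr\big(\mathcal B(T),\ w(T)\text{ makes more than }\ell\text{ training errors}\big)=O(t^{-1}).\tag{9}$$
Outside these two events the rule outputs $w(T)$. On them it outputs the consistent plane used for failures in theorem 2.

Add $u$ new examples to $T$ to form $T'$. Then $\mathcal B(T)\subset\mathcal B(T')$. Given $\mathcal B(T')$, the indices of the $m$ examples tight at $w(T')$ form a uniformly distributed $m$-subset. By lemma 3,
$$\Big|\big\langle(1-\operatorname{err}(w(T)))^u\,1_{\mathcal B(T)}\big\rangle-\binom Nm\Big/\binom{N+u}{m}\Big|\le\Pr(\mathcal B(T)^c).\tag{10}$$
For $u=\lfloor\lambda t\rfloor$ the ratio tends to $(1+\lambda)^{-m}$, and $(1-x)^u-\mathrm e^{-\lambda tx}\to0$ uniformly on $[0,1]$. Together with (9), this gives the gamma law.

For $u=1$, (10) gives $\langle\operatorname{err}(w(T))1_{\mathcal B(T)}\rangle=m/t+O(t^{-2})$. By the VC bound [3], outside an event of probability $O(t^{-2})$ every plane consistent with $T$ has error $O(t^{-1}\log t)$. The change of plane on the events in (9) therefore alters the mean by $O(t^{-2}\log t)$. □

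*Remark 2.* For $m\ge3$ and $t\ge4m$, the right side of (2) exceeds that of (3) with $r=0$. No consistent plane rule is then exactly universal. The inputs in lemma 2 depend on $t$ and on the rule, and the last statement of theorem 2 shows that the dependence on $t$ cannot be avoided.

*Remark 3.* Formula (11) of [7] gives the coefficients $1$ and $2$ for $m=1$ and $m=2$. These are the two dimensions in which a consistent plane can be uniformly universal, and the values agree with ours. For $m\ge3$ that formula gives less than $m$, for example $5/4$ when $m=3$. By (2), no rule achieves such a coefficient uniformly.

## 4. High-order perceptron

A perceptron of order $p$ takes the sign of a polynomial of degree at most $p$ in $\xi\in\mathbb R^m$. Let $\hat\xi$ now be the vector of all monomials of degree at most $p$. It has $D+1=\binom{m+p}{p}$ components. The definitions of section 2 carry over, with polynomial surfaces in place of planes.

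*Theorem 4.* For the perceptron of order $p\ge1$, lemma 2 and theorems 1–3 hold with $m$ replaced by $D$, with the possible exception of the last sentence of theorem 2. In particular, the only exactly universal learning curve of a sound rule is $\epsilon_*(t,D)\sim D/t$.

*Proof.* Apart from the excepted sentence, the proofs used three facts about $\hat\xi$.

First, the examples are in general position. This holds because a nonzero polynomial vanishes only on a null set.

Second, the constants and the sign of the first input coordinate are targets. This is still so.

Third, there is a curve along which all ordered determinants are positive. Take $\gamma(s)=(s,s^{p+1},\ldots,s^{(p+1)^{m-1}})$. The monomials restrict to distinct powers of $s$, which we list by increasing exponent. The determinants at $0<s_0<\cdots<s_D$ are then generalized Vandermonde determinants, and these are positive. □

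Thus raising the order changes the universal coefficient but leaves the exponent equal to one. The rate $t^{-p}$ in [7] cannot hold uniformly over inputs for this model when $p>1$.

## 5. Conclusions

The perceptron has an exactly universal learning curve, and among sound rules it is unique. A consistent plane through $m$ examples can attain its coefficient $m$ for each fixed input. For $m\ge3$ no consistent plane can do so uniformly, and about $m/2$ training errors are necessary and sufficient.

Three questions remain open. For even $m\ge4$, theorem 3 leaves the least number of training errors at either $m/2-1$ or $m/2$. For $m=2$, we do not know whether a consistent plane rule can be exactly universal for all $t$. Finally, (2) shows that the universal rule is minimax up to a factor $1+Cm/t$, with $C$ absolute, once $t\ge2m$. We do not know whether $\min\{1/2,1/\alpha\}$ is the exact minimax curve when $t/m\to\alpha$.
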